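# A Short Proof of the Assignment Guarantee for Clustering Massive-Domain Data Streams

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The CSketch algorithm of Aggarwal clusters a stream of $d$-dimensional categorical records by keeping one count-min sketch, with $w$ rows of $h$ cells, for each of $k$ clusters. Its main guarantee concerns $(f,b)$-significant errors, in which a record joins a cluster holding at least a fraction $f$ of the earlier records, and the estimated similarity of that cluster exceeds that of the correct one by at least $b$. The probability of such an error among $N$ records is at most $Nk(d^2/(bfh))^w$. We give a short, self-contained proof which also removes the factor $k$. The assumptions are those of the original analysis: the stream is fixed in advance, and all clusters share the same $w$ independently drawn universal hash functions. The proof shows that an error forces many hash collisions in every row, and counts these collisions without reference to the clusters.**

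## I. Introduction

Many data streams have attributes, such as network addresses or product codes, which range over too many values to be counted exactly. The *CSketch* algorithm [1] clusters such a stream by compressing the counts of each cluster into a sketch, and sending every record to the cluster with the largest estimated similarity. The main theorem of [1] (Theorem 6 there) states that compression is unlikely to cause a significant assignment error.

The obstacle to proving this is feedback. The hash functions influence the assignments, and the assignments determine what each sketch contains. Hence the usual count-min guarantee, which concerns fixed data, does not apply to the sketch of a cluster. The proof in [1] passes through five preparatory statements (Lemma 2, Theorems 3–5 and Lemma 3). These bound in turn the error of a count, of a similarity, of a comparison between two clusters, and of a choice among $k$ clusters.

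We replace this chain by one deterministic lemma, which eliminates the clusters before any probability is computed. It rests on two facts:

- A sketch never underestimates. Therefore a significant error requires that the *chosen* cluster be substantially overestimated, whatever happens to its rivals.
- Whichever cluster is chosen, its overcount is at most the number of collisions between the new record and *all* earlier records. For a fixed stream, this number depends only on the hash function of the row.

One application of the Markov inequality to this number gives the theorem. No union bound over clusters is needed, so the bound improves by a factor of $k$.

After a review of earlier work, Section II sets up the model and gives the proof. Section III evaluates the bound numerically, and Section IV concludes.

### A. Related Work

Stream clustering was first developed mainly for numerical data [2], [3]. Aggarwal [1] treated massive categorical domains by means of the count-min sketch of Cormode and Muthukrishnan [4]. Sketches have since been used for clustering graph streams [5] and for density-based stream clustering [6]. We know of no proof of the *CSketch* guarantee other than that of [1].

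Both ingredients of our argument have earlier sources. The idea of dominating the collisions within one cluster by those in the whole stream is Aggarwal's "super-sketch" argument [1, Lemma 1]. The probability calculation, namely the Markov inequality in each row followed by independence of the rows, is the inner-product analysis of [4]. We prove both in full. Our contribution is to apply the domination directly to the error event, which makes the intermediate statements and the factor $k$ unnecessary. As in [1] and [4], the input may not depend on the hash functions; see [7] for the difficulties which adaptive inputs cause for sketches.

## II. The Clustering Model

Let $\overline{X_1},\overline{X_2},\ldots$ be a fixed stream of records $\overline{X_i}=(x_i^1,\ldots,x_i^d)$. Each value is tagged with its dimension, so that $\overline{X_i}$ becomes a set $S_i=\{(x_i^r,r):1\le r\le d\}$ of $d$ *items*.

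The hash functions $g_1,\ldots,g_w$ map items to $\{0,\ldots,h-1\}$. They are drawn independently of one another, and each is universal [8]:

$$P\big(g_l(u)=g_l(v)\big)\le 1/h\qquad\text{for all items } u\ne v. \tag{1}$$

The pairwise independent functions used in [1] satisfy (1). Cluster $j$ keeps its size $m_j$ and a $w\times h$ table $T_j$, which are updated as in Fig. 1.

```
Algorithm CSketch
begin
  Set every m_j and every cell of every T_j to 0;
  for i = 1, 2, ... do
    Choose a cluster p maximizing D_ip of Equation (2);
    for each item v in S_i and each row l do
      add 1 to T_p[l, g_l(v)];
    Add 1 to m_p;
end
```

Fig. 1. The algorithm of [1]. Ties may be broken in any way.

In discussing $\overline{X_i}$, we always refer to the state just before its assignment. Let $F_j(u)$ be the number of records in cluster $j$ which contain the item $u$. The true and the estimated dot products of $\overline{X_i}$ with cluster $j$ are

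$$D^j(\overline{X_i})=\frac1{m_j}\sum_{u\in S_i}F_j(u),\qquad D_{ij}=\frac1{m_j}\min_{l}\sum_{u\in S_i}T_j[l,g_l(u)]. \tag{2}$$

For an empty cluster we set both to $0$; any other common value would do. A cluster is *correct* for $\overline{X_i}$ if it maximizes the true dot product. As in [1], correctness is thus judged against the clusters which the algorithm has built so far.

*Definition 1 ([1]):* Let $f,b>0$. An *$(f,b)$-significant error* occurs at $\overline{X_i}$ if this record is assigned to a cluster $p$ with $m_p\ge f\cdot(i-1)$, and some correct cluster $q$ satisfies $D_{ip}\ge D_{iq}+b$.

### A. Analysis

A *comparison* for $\overline{X_i}$ is a triple $(t,u,v)$ with $t<i$, $u\in S_i$ and $v\in S_t$. There are $(i-1)d^2$ comparisons. We call one a *false match in row $l$* if $u\ne v$ but $g_l(u)=g_l(v)$. Let $Z_{il}$ be the number of false matches in row $l$. This definition does not mention the clusters, and $Z_{il}$ is a function of $g_l$ alone.

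*Lemma 1:* If an $(f,b)$-significant error occurs at $\overline{X_i}$, then $i\ge2$ and $Z_{il}\ge bf(i-1)$ for every row $l$.

*Proof:* Among the comparisons with $\overline{X_t}$ in cluster $j$, the sum $\sum_{u\in S_i}T_j[l,g_l(u)]$ counts those with $g_l(u)=g_l(v)$, and the sum $\sum_{u\in S_i}F_j(u)$ counts those with $u=v$. Their difference counts false matches, so it lies between $0$ and $Z_{il}$. Hence, for all $j$ and $l$,

$$D_{ij}\ge D^j(\overline{X_i})\qquad\text{and}\qquad m_j\big(D_{ij}-D^j(\overline{X_i})\big)\le Z_{il}. \tag{3}$$

Both inequalities are trivial for an empty cluster. Now let $p$ and $q$ be as in Definition 1. By that definition, the first part of (3), and the correctness of $q$,

$$D_{ip}\ \ge\ D_{iq}+b\ \ge\ D^q(\overline{X_i})+b\ \ge\ D^p(\overline{X_i})+b. \tag{4}$$

In particular cluster $p$ is not empty, so $i\ge2$. The second part of (3) now gives $Z_{il}\ge b\,m_p\ge bf(i-1)$ for every $l$. ■

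*Theorem 1:* Let the stream be fixed, and let $g_1,\ldots,g_w$ be independent and satisfy (1). For any $k$ and any $N$ prescribed positions in the stream, the probability of an $(f,b)$-significant error at one or more of these positions is at most

$$N\cdot\left(\frac{d^2}{b\cdot f\cdot h}\right)^{w}. \tag{5}$$

*Proof:* Fix $i\ge2$. By (1), each of the $(i-1)d^2$ comparisons is a false match in row $l$ with probability at most $1/h$. Thus $E[Z_{il}]\le(i-1)d^2/h$. The variables $Z_{i1},\ldots,Z_{iw}$ are independent, so the Markov inequality yields

$$P\big(Z_{il}\ge bf(i-1)\text{ for all }l\big)\ \le\ \prod_{l=1}^{w}\frac{E[Z_{il}]}{bf(i-1)}\ \le\ \left(\frac{d^2}{bfh}\right)^{w}. \tag{6}$$

By Lemma 1, this bounds the probability of an error at $\overline{X_i}$, and no error occurs at $\overline{X_1}$. Summing over the $N$ positions gives (5). ■

Since $k\ge1$, Theorem 1 implies Theorem 6 of [1], which asserts the bound $Nk/(bfh/d^2)^w$ whenever that quantity is less than $1$. The $N$ positions may be the start of the stream or any later block, so both uses of the theorem in [1] are covered.

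The intermediate bounds of [1] involve the fraction of records in the chosen cluster and its leads over the other clusters. These quantities themselves depend on the hash functions, and so cannot be treated as constants in the Markov inequality. That issue does not arise here: Lemma 1 holds for every outcome of the hashing, and the threshold in (6) is not random.

The proof is now complete. We record three consequences under the same assumptions.

*Observation 1:* The argument also controls the loss in *true* similarity. With probability at least $1-N(d^2/(bfh))^w$, each of the $N$ records which joins a cluster $p$ with $m_p\ge f(i-1)$ satisfies $D^p(\overline{X_i})>\max_j D^j(\overline{X_i})-b$. Indeed, if this fails and $q$ is correct, then $D_{ip}\ge D_{iq}\ge D^q(\overline{X_i})\ge D^p(\overline{X_i})+b$. This chain can replace (4), so the event in (6) occurs.

*Observation 2:* The lemmas of [1] are phrased with the minimum over rows taken inside the sum in (2). That estimate lies between $D^j(\overline{X_i})$ and $D_{ij}$, so it also satisfies (3). Theorem 1 therefore holds for either version of the algorithm.

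*Observation 3:* Let $C>1$ and $0<\gamma<1$. By (5), the choice

$$h=\left\lceil\frac{C\cdot d^2}{b\cdot f}\right\rceil,\qquad w=\left\lceil\frac{\log N+\log(1/\gamma)}{\log C}\right\rceil \tag{7}$$

avoids $(f,b)$-significant errors at the $N$ positions with probability at least $1-\gamma$. The corresponding rule in [1] has an additional term $\log k$ in the numerator of $w$.

## III. Numerical Results

The algorithm is unchanged, so we report no new experiments. We only evaluate the two bounds on settings taken from [1].

The worked example of [1] has $f=0.05$, $b=0.02$, $h=10^6$, $w=d=k=10$ and $N=10^7$, so that $d^2/(bfh)=0.1$. The original bound on the error probability is $10^{-2}$, whereas (5) gives $10^{-3}$.

The default experimental setting of [1] has $N=10^4$, $k=15$, $\gamma=0.01$ and $C=10$. The original rule asks for $\log_{10}(1.5\cdot10^7)\approx7.18$ rows, which rounds up to $8$. Equation (7) gives the same guarantee with $6$ rows.

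## IV. Conclusions and Summary

We have proved the assignment guarantee of *CSketch*, for a fixed stream and independent universal hash functions, from one deterministic lemma and one application of the Markov inequality. A significant error forces many false matches in every row, and the number of false matches is unaffected by the clustering. Consequently the feedback between hashing and assignment needs no probabilistic treatment, and the error bound does not depend on the number of clusters.

## References

[1] C. C. Aggarwal, "A Framework for Clustering Massive-Domain Data Streams," in *ICDE Conference*, pp. 102–113, 2009.

[2] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan, "Clustering Data Streams," in *IEEE FOCS Conference*, 2000.

[3] C. C. Aggarwal, J. Han, J. Wang, and P. S. Yu, "A Framework for Clustering Evolving Data Streams," in *VLDB Conference*, 2003.

[4] G. Cormode and S. Muthukrishnan, "An Improved Data Stream Summary: The Count-Min Sketch and its Applications," *Journal of Algorithms*, 55(1), pp. 58–75, 2005.

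[5] R. McConville, W. Liu, and P. Miller, "Vertex Clustering of Augmented Graph Streams," in *SIAM Conference on Data Mining*, 2015.

[6] A. S. Sabau, "Stream Clustering using Probabilistic Data Structures," arXiv:1612.02701, 2016.

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, and U. Stemmer, "On the Robustness of CountSketch to Adaptive Inputs," arXiv:2202.13736, 2022.

[8] J. L. Carter and M. N. Wegman, "Universal Classes of Hash Functions," *Journal of Computer and System Sciences*, 18(2), pp. 143–154, 1979.
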